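# The Exact Price of Geometry for Private Distance-Sensitive Filters in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive filter for a set $S$ accepts queries within distance $r$ of $S$ and rejects queries beyond $cr$, erring on each with probability at most $\alpha$. Cesaretti showed that on the $d$-dimensional discrete torus, a differentially private filter has privacy loss $\ln(1/\alpha)$ plus a geometric term. This term has order $d$ in $\ell_\infty$ when $c<3$, and order $\min(d,\ln(1/\alpha))$ in $\ell_2$. We determine leading constants as $\alpha\to0$ and $d\to\infty$.

In $\ell_\infty$, for every fixed $c>1$ and integer $r$, the geometric term is $\big(F(\ln(1/\alpha)/d)+o(1)\big)d$, where $F$ is an explicit one-dimensional minimax function. The value $F(0)$ is the capacity of an additive channel under the worst bounded noise. It is strictly less than the cost of a grid unless $\lfloor cr\rfloor-r+1$ divides $2r$. In $\ell_2$, when $\ln(1/\alpha)\ll d\ll r^2$ and sets have size $\alpha^{-o(1)}$, the optimal privacy loss is $\big((\frac{c+1}{c-1})^2+o(1)\big)\ln(1/\alpha)$. On a large enough torus, the same expressions give the optimal space per element of non-private filters.

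**Keywords and phrases** differential privacy, distance-sensitive filters, channel capacity, approachability, heat semigroup

## 1 Introduction

Distance-sensitive filters [17, 15] answer approximate proximity queries about a stored set. Points within distance $r$ of the set are *near* and should be accepted. Points beyond distance $cr$ are *far* and should be rejected.

**Motivation.** Anyone who receives a filter can probe it to locate the stored points. Differential privacy (DP) limits what they learn about one point, through a likelihood ratio $e^\varepsilon$. Here $\varepsilon$ grows with the dimension and the accuracy, so its leading constant changes that ratio exponentially.

**Background.** Private exact membership with error $\alpha$ costs $\varepsilon\approx\ln(1/\alpha)$ [19]. Cesaretti [7] built private distance-sensitive filters from partitions and conjectured that every filter for $\ell_\infty^d$ has $\varepsilon=\Omega(d)$. The follow-up [8], which is our starting point, proves this for $c<3$ and small $\alpha$. It finds the constant under a divisibility condition, and it determines the order of the cost in $\ell_2$. It leaves open the range $c\ge3$, the remaining constants in $\ell_\infty$, and the constant in $\ell_2$.

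**The question.** Let $U=\mathbb Z_N^d$ carry a toroidal norm. Let $\varepsilon^*$ be the infimum of $\varepsilon$ over correct $(\varepsilon,\delta)$-DP filters for sets of size at most $k$. Put
$$\Lambda=\ln\frac1\alpha,\qquad \Gamma=\varepsilon^*-\Lambda .$$
We ask for the *geometric cost* $\Gamma$ up to a factor $1+o(1)$.

**Why this is hard: overlap.** The $\ell_\infty$ bound of [8] shows that plausible data points own almost disjoint boxes of accepted queries. For $c\ge3$ there are no such boxes, because plausible points may legitimately share most of their queries. A sharp bound has to measure how much they can share. In $\ell_2$, both methods of [8] stop at $\varepsilon\approx2\Lambda$, while the true value at $c=2$ turns out to be $9\Lambda$.

### 1.1 Our results

For an integer $r\ge1$ put $R=\lfloor cr\rfloor$ and $s=R-r+1$. Let $Z$ take values in $\mathcal Z=\{0,\dots,s-1\}$ and $V$ in $\mathcal V=\{-r,\dots,r\}$. With entropies in nats, define for $\kappa\ge0$
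$$F(\kappa)=\inf_{p}\ \max_{\substack{(Z,V):\ Z\sim p\\ I(Z;V)\le\kappa}}\big[H(Z+V)-H(Z)\big],\qquad C=F(0).$$
At $\kappa=0$ the variables are independent and the bracket equals $I(V;V+Z)$. So $C$ is the capacity of the channel $V\mapsto V+Z$ under the least favourable noise on $s$ consecutive integers.

▶ **Theorem 1** ($\ell_\infty$: every gap and every error exponent; informal). *Fix $c>1$ and an integer $r\ge1$. Let $N\ge2R+2$ be a multiple of $s$. As $\alpha\to0$ and $d\to\infty$, at any relative speed and uniformly in $k\ge1$ and $\delta\le\frac14$,*
$$\Gamma=\big(F(\Lambda/d)+o(1)\big)\,d .$$

A grid costs $\ln(1+2r/s)$ per dimension. The lower bound of [8] is at most $\ln(1+\lfloor2r/s\rfloor)$ per dimension. Whenever these two numbers differ, $C$ lies strictly between them (Lemma 7). Thus for $\Lambda=o(d)$, the grid is asymptotically optimal *only* when $s\mid2r$. For large $c$ it loses a factor of order $c$, since $C=\Theta(c^{-2})$.

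▶ **Theorem 2** ($\ell_2$: the big ball is optimal; informal). *Fix $c>1$. Suppose $\alpha\to0$, $d/\Lambda\to\infty$, $r/\sqrt d\to\infty$, $\delta\le\frac14$ and $N$ is large. Then for every $k$,*
$$\varepsilon^*\ge\Big(\Big(\frac{c+1}{c-1}\Big)^2-o(1)\Big)\Lambda ,$$
*and this is attained, up to $o(\Lambda)$, when $\ln k=o(\Lambda)$.*

The formal versions are Theorems 13 and 19.

**Table 1.** Leading terms of $\Gamma$ under the hypotheses above.

| regime | lower bound in [8] | upper bound in [8] ($k=1$) | this paper |
|---|---|---|---|
| $\ell_\infty$, $c<3$, $\Lambda=o(d)$ | at most $d\ln(1+\lfloor 2r/s\rfloor)$ | $d\ln(1+2r/s)$ | $Cd$ |
| $\ell_\infty$, $c\ge3$, $\Lambda=o(d)$ | none | $\Theta(d/c)$ | $Cd=\Theta(d/c^2)$ |
| $\ell_\infty$, $\Lambda=\kappa d$ | as above | as above | $F(\kappa)\,d$ |
| $\ell_2$, $d\gg\Lambda$ | at most $\Lambda$ | $\frac{4c}{(c-1)^2}\Lambda$ | $\frac{4c}{(c-1)^2}\Lambda$ |

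**Space.** Both directions of our arguments also apply without privacy.

▶ **Theorem 3** (Space; informal). *In the regimes where Theorems 1 and 2 determine $\varepsilon^*$, and for $N$ large enough in terms of $k$ and $\alpha$, the optimal size of a filter for $k$-sets is $(1+o(1))\,k\varepsilon^*/\ln2$ bits. Public randomness is not counted.*

### 1.2 Techniques

We keep the test-family framework of [8]. For each accept set $A$ we name a set $G(A)$ of plausible data points. It must usually contain the true point, and it must always be much smaller than $A$.

**$\ell_\infty$: walks on the accept set.** Every accepted point sends one unit of mass along a walk that tries to recover the data point, one coordinate at a time. Each step reads the length of a run of accepted points on an axis line. On a correctly answered line, this length is the output $Z+V$ of an additive channel. A point is plausible if it collects a large mass, and conservation of mass bounds the number of such points.

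When $\alpha$ is exponentially small, we can afford queries that are correlated with the noise $Z$. The noise may in turn depend on earlier coordinates of the query. We therefore choose the correlation online, using Blackwell's approachability strategy [4].

**$\ell_2$: changing the speed of a diffusion.** Suppose Brownian motion from $G$ often lies, at time $\tau$, in a set not much larger than $G$. We show that it then has a non-negligible chance of lying there at time $\lambda\tau$. We apply this to the layer through which the motion leaves $A$. Correctness makes that layer unlikely at both the near time and the far time. The worst exit time is the geometric mean of the two, and it gives the constant $4c/(c-1)^2$.

### 1.3 Related work

Test families, the transfer lemma, the comparison of a diffusion at two times, and the big ball all come from [8]. Randomized response on the occupancy of public cells comes from [7].

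At constant error, the order $d/c^2$ is that of the classical gap-$\ell_\infty$ communication bound [21, 3]. Proposition 14 adapts that argument. The new content of Theorem 1 is the exact rate and its dependence on the error exponent. Our $\ell_\infty$ mechanism is in the spirit of coding with side information [18], with centres assigned as in ball carving [2].

Worst-case additive noise is a classical subject [5, 13]. Exact rates for similarity queries have been studied for random data and random queries [1, 16], whereas our guarantee holds for every fixed input and query.

Lemma 15 rests on the fluid-dynamical description of Schrödinger bridges [9, 14]. Conforti and Tamanini [10] study how the cost of a bridge depends on its duration. We prove the inequality we need directly.

### 1.4 Limitations

Our constants are exact only as $\alpha\to0$ and $d\to\infty$. In $\ell_\infty$ our error terms depend on $r$, while those of [8] are uniform in $r$. In $\ell_2$ we do not determine the constant for $d=\Theta(\Lambda)$, or for $k$ polynomially large in $1/\alpha$. Our mechanisms use public randomness, and we make no claim about their running time.

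## 2 Model, transfer and covering

We use the model of [8]. A mechanism encodes a set $S\subseteq U$ with $|S|\le k$, using public randomness. Fixing the coins of the query algorithm turns the encoding into a random *accept set* $A\subseteq U$. The mechanism is *$(c,r,\alpha)$-correct* if each near point is missing from $A$, and each far point lies in $A$, with probability at most $\alpha$.

The mechanism is *$(\varepsilon,\delta)$-DP* if $\Pr_S[E]\le e^\varepsilon\Pr_{S'}[E]+\delta$ whenever $S$ and $S'$ differ by adding or removing a point. Here $E$ is any event about the encoding and the public randomness.

▶ **Definition 4** ([8, Def. 8]). A map $A\mapsto G(A)\subseteq U$ is a *$(\beta,\omega)$-test family at error $\alpha$* if:

- **(T1)** $\Pr[x\in G(A)]\ge1-\beta$ whenever the random set $A$ is $(c,r,\alpha)$-correct for $\{x\}$;
- **(T2)** $|G(A)|\le\omega|A|$ for all $A\subseteq U$.

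▶ **Lemma 5** (Transfer [8, Lemma 9]). *If such a family exists and $\beta+\delta<1$, then $\Gamma\ge\ln\frac1\omega+\ln(1-\beta-\delta)$ for every $k\ge1$.*

**Proof.** Privacy and (T1) give $\Pr_\emptyset[x\in G(A)]\ge e^{-\varepsilon}(1-\beta-\delta)$ for all $x$. Sum over $x$ and use $\mathbb E_\emptyset|G(A)|\le\omega\alpha|U|$. ◀

All our upper bounds come from the next lemma. Let $\mathbb T=(\mathbb R/N\mathbb Z)^d$. We write $|\cdot|$ for cardinality on $U$ and for volume on $\mathbb T$.

▶ **Lemma 6** (Covering). *Let $T,Y$ both be subsets of $U$, or both of $\mathbb T$, with $0<|T|\le|Y|$. Suppose that for $z$ uniform on $T$ and every $v\in U$,*
$$\Pr[z+v\notin Y]\le\frac\alpha4\ \text{ if }\|v\|\le r,\qquad \Pr[z+v\in Y]\le\frac\alpha{4k}\ \text{ if }\|v\|>cr .$$
*Put $E=\Lambda+\ln\frac{|Y|}{|T|}+\ln(4\ln\frac4\alpha)$. Then there is a correct $(E,0)$-DP mechanism for $k$-sets. There is also a correct non-private filter with at most $k(E/\ln2+2)$ bits.*

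**Proof.** The public randomness is a randomly ordered Poisson process of *centres*, of intensity $\rho=\ln(4/\alpha)/|T|$. A point $x\in S$ *occupies* the first centre $o\in x-T$. Such a centre exists with probability $1-\alpha/4$, and then $x-o$ is uniform on $T$.

Let $q=e^{-E}=\alpha/(4\rho|Y|)$, so $q\le\alpha/4$. Independently, switch on each occupied centre with probability $1-\alpha/4$ and each other centre with probability $q$. Accept the union of the sets $o+Y$ over the centres that are on.

Adding a point changes the occupancy of at most one centre, so all likelihood ratios are at most $1/q$. A query near $x$ fails only if $x$ has no centre, its centre is off, or $z+v\notin Y$. This has probability at most $3\alpha/4$. A far query is accepted through an occupied centre with probability at most $\alpha/4$. It is accepted through another centre with probability at most $q\rho|Y|=\alpha/4$.

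For the space bound, use the linear-system filter of [12, 20]. Take a field $\mathbb F$ of size $2^b$, where $b=\lceil\log_2(1/q)\rceil+1$. Give each centre a public uniformly random affine equation in $k$ unknowns over $\mathbb F$. Store a common solution of the occupied equations if one exists, and zero otherwise. A centre is on if its equation holds.

The occupied coefficient vectors are dependent with probability at most $1/(2^b-1)\le\alpha/4$. Any other centre is on with probability $2^{-b}\le q$. The error analysis is therefore unchanged. ◀

The mechanisms in [8, Prop. 13, Thm. 24] draw at most one decoy set on input $\emptyset$. Their privacy calculation needs the decoy probability, $\alpha N^d$ divided by the volume of the set, to be at most one. This fails for large $N$. Lemma 6 uses many decoys and has no such restriction.

## 3 $\ell_\infty$: a capacity formula

In this section and Appendices A and B, $r$ is an integer, $m=2r+1$, $N\ge2R+2$ and $d\ge2$. Implicit constants depend only on $c$ and $r$, unless stated otherwise.

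### 3.1 The rate function

▶ **Lemma 7.**

1. *$F$ is nondecreasing and concave, and $F(\kappa+t)-F(\kappa)=O\big(\sqrt t\,\ln(2+1/t)\big)$ for $t>0$.*
2. *$F(\kappa)\le\ln(1+2r/s)$, with equality for $\kappa\ge\ln s$.*
3. *If $s\mid2r$, then $C=\ln(1+2r/s)$. Otherwise*
$$\ln\Big(1+\Big\lfloor\frac{2r}s\Big\rfloor\Big)<C\le\ln\Big(1+\frac{2r}s\Big)-\frac12\Big(\frac{\sin(2\pi r/s)}{\pi(1+2r/s)}\Big)^2 .$$
4. *If $s\ge2r$, then $C=\Theta(r^2/s^2)$ with absolute constants.*

The proof is in Appendix A.

### 3.2 Walk tests

Fix $A\subseteq U$. For $w\in U$ and a coordinate $i$, scan the points $w,\,w-e_i,\dots,w-(R+r)e_i$ in order, stopping at the first one outside $A$. Let $D_i(w)$ be the number of accepted points seen, minus $r+1$. Thus $D_i(w)\in\{-r-1,\dots,R\}$.

For $x\in U$ and $v\in\mathcal V^d$, put $w^0=x$ and $w^i=w^{i-1}+v_ie_i$. Step $i$ is *clean* if $A$ contains $w^{i-1}+te_i$ for all $t\in\mathcal V$ and omits $w^{i-1}-(R+1)e_i$. The first $m$ of these points are near $x$, and the last is far. So for fixed $v$ and a random $A$ correct for $\{x\}$, a given step is unclean with probability at most $(m+1)\alpha$.

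Whether step $i$ is clean depends on $v$ only through $v_1,\dots,v_{i-1}$. At a clean step, the scan from $w^{i-1}$ sees between $r+1$ and $R+1$ accepted points. Hence
$$z_i:=D_i(w^{i-1})\in\mathcal Z\qquad\text{and}\qquad D_i(w^i)=z_i+v_i. \tag{1}$$

A *decoder* $B$ assigns a law $B(\cdot\mid j)$ on $\mathcal V$ to each $j\in\{-r-1,\dots,R\}$. A sequence $\mathbf B=(B_1,\dots,B_d)$ defines a backward walk. For $i=d,\dots,1$, the walk draws $t\sim B_i(\cdot\mid D_i(w))$ at its current point $w$ and moves to $w-te_i$. Let $b_{\mathbf B}(y,x)$ be the probability that the walk from $y$ ends at $x$. Then
$$b_{\mathbf B}(x+v,x)\ge\prod_i B_i\big(v_i\mid D_i(w^i)\big). \tag{2}$$

▶ **Lemma 8** (Conservation of mass). *Let $\mathcal B$ be a finite family of decoder sequences and let $M>0$. Define*
$$\mathrm{mass}_A(x)=\sum_{\mathbf B\in\mathcal B}\sum_{y\in A}b_{\mathbf B}(y,x).$$
*Then $G(A)=\{x:\mathrm{mass}_A(x)\ge M\}$ satisfies (T2) with $\omega=|\mathcal B|/M$.*

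**Proof.** The total mass is $|\mathcal B|\,|A|$. ◀

We choose the decoders by minimax. For a channel $W$ from $\mathcal Z$ to $\mathcal V$, a decoder $B$ and a law $P$ on $\mathcal V$, put
$$\mathrm{gain}(z)=\sum_vW(v|z)\ln\frac{B(v\mid z+v)}{W(v|z)},\qquad \mathrm{cost}(z)=\sum_vW(v|z)\ln\frac{W(v|z)}{P(v)} .$$
Call $B$ or $P$ *$\eta$-flat* if all its probabilities are at least $\eta/m$.

▶ **Lemma 9.** *Let $0<\eta\le\frac12$.*

1. *There are an $\eta$-flat $B$ and a channel $W$ that does not depend on $z$, such that $\mathrm{gain}(z)\ge C-2\eta$ for all $z\in\mathcal Z$.*
2. *For all $\kappa,a,b\ge0$ there are $W$ and $\eta$-flat $B,P$ such that, for all $z\in\mathcal Z$,*
$$a\big(\mathrm{gain}(z)-F(\kappa)+2\eta\big)+b\big(\kappa+2\eta-\mathrm{cost}(z)\big)\ge0 .$$

**Proof.** For part 2, average the left side over $z\sim p$. The result is linear in $p$. It is continuous and concave in $(W,B,P)$, because $u\ln(u/u')$ is jointly convex. Both domains are compact and convex. By the minimax theorem, it suffices to make the average nonnegative for each $p$ separately.

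Given $p$, let $W$ attain the inner maximum in $F(\kappa)$. Let $P$ be the law of $V$, and let $B$ be the conditional law of $V$ given $Z+V$. The average cost is $I(Z;V)\le\kappa$. The average gain is
$$H(V\mid Z)-H(V\mid Z+V)=H(Z+V)-H(Z)\ge F(\kappa).$$
Now mix $B$ and $P$ with the uniform law, with weight $\eta$. This worsens each of the two averages by at most $-\ln(1-\eta)\le2\eta$.

Part 1 is the same argument with $\kappa=b=0$ and $a=1$, over the convex set of channels that do not depend on $z$. ◀

▶ **Theorem 10** (Independent queries). *If $4\alpha\le\beta<1$, there is a $(\beta,\omega)$-test family at error $\alpha$ with*
$$\ln\frac1\omega\ge dC-O(d\alpha\Lambda/\beta)-\ln2 .$$

**Proof.** Take $B$ and $W$ from Lemma 9(1) with $\eta=\alpha$, and regard $W$ as a law on $\mathcal V$. Let $\mathcal B=\{(B,\dots,B)\}$. Let $A$ be correct for $\{x\}$, and draw $v\sim W^{\otimes d}$ independently of $A$.

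Given $A$, let $\pi$ be the probability that $x+v\notin A$, and let $\tau$ be the expected fraction of unclean steps. Then $\mathbb E\pi\le\alpha$ and $\mathbb E\tau\le(m+1)\alpha$. By Markov's inequality, with probability at least $1-\beta$,
$$\pi\le2\alpha/\beta\le\tfrac12,\qquad\tau\le2(m+1)\alpha/\beta .$$
Fix such an $A$, and put
$$\ell(v)=\sum_i\ln\frac{B(v_i\mid D_i(w^i))}{W(v_i)}.$$

Condition on $v_1,\dots,v_{i-1}$. If step $i$ is clean, then by (1) the $i$-th term has mean $\mathrm{gain}(z_i)\ge C-2\alpha$. Otherwise its mean is at least $\ln(\alpha/m)$, by flatness. Since $0\le C\le\ln m$,
$$\mathbb E_v\,\ell\ge d\big(C-2\alpha-\tau\ln(m^2/\alpha)\big).$$
Next, $B\le1$ and $\mathbb E[1/W(v_i)]\le m$. Jensen's inequality, conditioned on $x+v\notin A$, gives
$$\mathbb E_v[\ell;\,x+v\notin A]\le d\pi\ln(m/\pi).$$
Therefore $\mathbb E_v[\ell;\,x+v\in A]\ge dC-O(d\alpha\Lambda/\beta)$. By (2) and Jensen's inequality again,
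$$\mathrm{mass}_A(x)\ge\mathbb E_v[e^\ell;\,x+v\in A]\ge(1-\pi)\exp\frac{\mathbb E_v[\ell;\,x+v\in A]}{1-\pi}\ge\tfrac12e^{dC-O(d\alpha\Lambda/\beta)}.$$
Take this last quantity as $M$ in Lemma 8. ◀

▶ **Theorem 11** (Correlated queries). *There is $K=K(c,r)$ with the following property. If $\Lambda\ge\Delta:=Kd^{2/3}\ln d$, then there is a $(1/d,\omega)$-test family at error $\alpha$ with*
$$\ln\frac1\omega\ge d\,F\Big(\frac{\Lambda-\Delta}d\Big)-\Delta .$$

The full proof is in Appendix B. It draws $v_i$ from a channel applied to $z_i$. Blackwell's strategy and Lemma 9(2) keep the total cost below $\Lambda$ and the total gain above about $dF(\Lambda/d)$. The cost bound ensures that these correlated queries are still answered correctly. The gain bound then gives $x$ a large mass.

### 3.3 The $\ell_\infty$ theorem

The matching mechanism accepts only the statistically likely part of a dilated cell.

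▶ **Proposition 12** (Typical-set mechanism). *If $s\mid N$, then for every $k$ there is a correct pure-DP mechanism with*
$$\varepsilon\le\Lambda+dF(\Lambda/d)+O(d^{1/2}\ln^{3/2}d).$$

**Proof.** Suppose first that $\Lambda\ge d\ln s$. Run the construction of Lemma 6 with $T=\mathcal Z^d$ and $Y=\{-r,\dots,R\}^d$, taking as centres a uniformly shifted grid of side $s$. Every point has a centre, and the intensity is $\rho=s^{-d}$. The same proof gives $\varepsilon=\Lambda+d\ln(1+2r/s)+\ln4$. Apply Lemma 7(2).

Now let $\Lambda<d\ln s$, so that $\ln(4\ln\frac4\alpha)=O(\ln d)$. Put $\kappa_j=(\Lambda+K_j\ln d)/d$ for $j=1,2$, where $K_1$ is a large constant and $K_2$ a larger one. Choose $p$ within $1/d$ of the infimum defining $F(\kappa_2)$. Round it to an empirical distribution $\hat p$ of $d$ samples, at total variation distance at most $s/d$.

Let $T\subseteq\mathcal Z^d$ be the set of strings of type $\hat p$. With $\hat I$ denoting the mutual information of the joint type, let
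$$Y=\{z+v:\ z\in T,\ v\in\mathcal V^d,\ \hat I(z;v)\le\kappa_1\}\supseteq T .$$

*Far queries.* Every element of $Y-T$ has norm at most $R$. So $z+v\notin Y$ for every $z\in T$ and every far $v$.

*Near queries.* We use the standard counting bounds for types [11, Ch. 11]. We have $|T|\ge(d+1)^{-s}e^{dH(\hat p)}$. For fixed $v$, at most $e^{d(H(\hat p)-I_Q)}$ strings $z$ have a given joint type $Q$ with $v$. Hence
$$\Pr[z+v\notin Y]\le(d+1)^{sm+s}e^{-d\kappa_1}\le\alpha/4 .$$

*Volume.* Counting the elements of $Y$ by their type gives
$$\ln\frac{|Y|}{|T|}\le d\max_Q\big[H_Q(Z+V)-H(\hat p)\big]+O(\ln d).$$
Here $Q$ ranges over laws with $Z\sim\hat p$ and $I_Q\le\kappa_1$. Replacing $\hat p$ by $p$, with the same channel, changes each entropy by $O(\ln d/d)$. So the right side is at most $dF(\kappa_2)+O(\ln d)$.

Lemmas 6 and 7(1) finish the proof. ◀

▶ **Theorem 13** (Formal version of Theorem 1). *Fix $c>1$ and an integer $r\ge1$. Let $N\ge2R+2$, $s\mid N$, $d\ge2$, $k\ge1$, $\delta\le\frac14$ and $\alpha\le\frac18$. On $(\mathbb Z_N^d,\ell_\infty)$,*
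$$-O\big(d\alpha\Lambda+d^{5/6}\ln^{3/2}d\big)\ \le\ \Gamma-dF(\Lambda/d)\ \le\ O\big(d^{1/2}\ln^{3/2}d\big).$$
*Moreover $\Gamma\ge dC-O(d\alpha\Lambda)-\ln8$.*

**Proof.** The upper bound is Proposition 12. The last assertion follows from Theorem 10 with $\beta=\frac12$ and Lemma 5. For the main lower bound, use that assertion if $\Lambda<\Delta$, and Theorem 11 with Lemma 5 otherwise. In both cases the argument of $F$ is within $\Delta/d$ of $\Lambda/d$. By Lemma 7(1), the resulting loss is $O(d^{5/6}\ln^{3/2}d)$. ◀

Since $C>0$, this gives a linear cost for every $c$ and every small enough constant $\alpha$. For the remaining constants, the classical argument of [21, 3] suffices.

▶ **Proposition 14.** *Let $c>1$, $b>cr$ and $\theta:=1-2\alpha-\delta>0$. Every correct $(\varepsilon,\delta)$-DP mechanism on $([0,b]^d,\ell_\infty)$ has*
$$\varepsilon\ge\frac{\theta^2d}{2(c+1)(c+2)}-\ln2 .$$

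The proof is in Appendix C. For $\delta<1-2\alpha$, it covers the cases of the conjecture of [7] that [8, Rem. 16] lists as open.

## 4 $\ell_2$: a sharp two-scale inequality

Let $P_t=e^{t\nabla^2/2}$ be the heat semigroup on $\mathbb T$. It is self-adjoint, and $P_tf(x)=\mathbb Ef(X_t)$ for a Brownian motion $X$ started at $x$. Put
$$\varphi(\lambda)=\frac{|\lambda-1|}{2\sqrt\lambda}.$$
Then $\varphi(\lambda)=\varphi(1/\lambda)$, and $\varphi$ increases on $[1,\infty)$.

### 4.1 Changing the speed

▶ **Lemma 15.** *Let $g,h:\mathbb T\to[0,1]$ be measurable with $\int g>0$. Let $\tau,\lambda>0$, $0<\theta\le1$ and $0<\eta\le\theta^2$. Suppose that $\langle g,P_\tau h\rangle\ge\theta\int g$ and $\langle g,P_{\lambda\tau}h\rangle\le\eta\int g$. Then*
$$\sqrt{\ln\frac{\theta^2}\eta}\ \le\ \varphi(\lambda)\sqrt{\ln\frac{\int h}{\theta\int g}}+\frac{\lambda+1}{2\sqrt\lambda}\sqrt{\ln\frac1\theta}.$$

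**Proof.** We prove the squared inequality. By monotonicity, we may define $\theta$ and $\eta$ by equality in the two hypotheses. By continuity in $L^2$, we may assume that $g$ and $h$ are smooth and positive.

For $0\le t\le\tau$ put
$$\rho_t=\frac{P_tg\cdot P_{\tau-t}h}{\theta\int g},\qquad a_t=\nabla\ln P_tg,\qquad b_t=\nabla\ln P_{\tau-t}h .$$
Each $\rho_t$ is a probability density. Direct differentiation gives
$$\nabla\rho=\rho\,(a+b),\qquad\partial_t\rho=\tfrac12\operatorname{div}\big(\rho\,(a-b)\big).$$

*Energies.* Integration by parts gives
$$\frac d{dt}\int\rho\ln P_tg=-\frac12\int\rho|a|^2,\qquad\frac d{dt}\int\rho\ln P_{\tau-t}h=\frac12\int\rho|b|^2 .$$
Integrate in time, then use $g,h\le1$ and Jensen's inequality:
$$E_a:=\frac12\int_0^\tau\!\!\int\rho|a|^2\le\int\rho_\tau\ln\frac1{P_\tau g}\le\ln\frac{\int h}{\theta\int g},$$
$$E_b:=\frac12\int_0^\tau\!\!\int\rho|b|^2\le\int\rho_0\ln\frac1{P_\tau h}\le\ln\frac1\theta .$$

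*The other speed.* Let $w_t=\ln P_{\lambda(\tau-t)}h$, so that $\partial_tw=-\frac\lambda2(\nabla^2w+|\nabla w|^2)$. Integrating by parts and completing the square,
$$\frac d{dt}\int\rho w=\int\rho\Big[\frac{(\lambda-1)a+(\lambda+1)b}2\cdot\nabla w-\frac\lambda2|\nabla w|^2\Big]\le\frac1{8\lambda}\int\rho\,\big|(\lambda-1)a+(\lambda+1)b\big|^2 .$$
Integrate in time and apply Minkowski's inequality:
$$\int\rho_\tau\ln h-\int\rho_0\ln P_{\lambda\tau}h\le\frac1{4\lambda}\Big(|\lambda-1|\sqrt{E_a}+(\lambda+1)\sqrt{E_b}\Big)^2. \tag{3}$$

*Endpoints.* By Jensen's inequality and $P_\tau h\le1$,
$$\int\rho_\tau\ln\frac1h\le\ln\frac{\int P_\tau g}{\theta\int g}=\ln\frac1\theta,\qquad\int\rho_0\ln P_{\lambda\tau}h\le\ln\int\rho_0P_{\lambda\tau}h\le\ln\frac\eta\theta .$$
So the left side of (3) is at least $\ln(\theta^2/\eta)$. ◀

### 4.2 The two-scale inequality

The next theorem is a sharp counterpart of [8, Thm. 21] for Brownian motion. The exponent there is $\min\big(1,2/(\gamma^2-1)\big)$.

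▶ **Theorem 16.** *Let $\gamma>1$, $t>0$ and $\eta=e^{-L}$, with $L\ge L_0(\gamma)$. For measurable $A\subseteq\mathbb T$ let*
$$G=\{x:\ P_t\mathbf 1_A(x)\ge1-\eta,\ \ P_{\gamma^2t}\mathbf 1_A(x)\le\eta\}.$$
*Then*
$$|G|\le|A|\exp\Big(-\frac{4\gamma}{(\gamma-1)^2}L+O_\gamma\big(\sqrt{L\ln L}\big)\Big).$$
*The constants do not depend on $d$, $N$ or $t$. They are uniform for $\gamma$ in compact subsets of $(1,\infty)$.*

**Proof.** Rescale the torus so that $t=1$. Put $J=\lceil L\rceil$, $\sigma=(\gamma^2-1)/J$ and $\tau_j=1+j\sigma$. We may assume $\sigma\le\frac12$. Define the *exit layer*
$$h=\mathbf 1_A\cdot P_\sigma\mathbf 1_{A^c},\qquad\text{so that}\quad\int h\le|A|.$$

*The layer is visited at some time.* Start Brownian motion at $x\in G$. With probability at least $1-2\eta\ge\frac12$, it is in $A$ at time $1$ and outside $A$ at time $\gamma^2$. Hence
$$\sum_{j=0}^{J-1}P_{\tau_j}h(x)=\sum_{j=0}^{J-1}\Pr[X_{\tau_j}\in A,\ X_{\tau_{j+1}}\notin A]\ge\frac12 .$$
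Put $\theta=1/(2J)$. Then $G$ is covered by the $J$ sets $G_j=\{x\in G:P_{\tau_j}h(x)\ge\theta\}$.

*The layer is unlikely at both ends.* On $G$ we have
$$P_{\gamma^2}h\le P_{\gamma^2}\mathbf 1_A\le\eta,\qquad P_{1-\sigma}h\le P_1\mathbf 1_{A^c}\le\eta .$$

*Move to the closer end.* Fix $j$ with $|G_j|>0$. If $\tau_j\ge\gamma$, take $\lambda=\gamma^2/\tau_j$. Otherwise take $\lambda=(1-\sigma)/\tau_j$. In both cases $(1-\sigma)/\gamma\le\lambda\le\gamma$, so $\varphi(\lambda)\le\varphi(\gamma)+O(1/L)$. Lemma 15, with $g=\mathbf 1_{G_j}$ and $\tau=\tau_j$, gives
$$\sqrt{L-2\ln(2J)}\le\big(\varphi(\gamma)+O(1/L)\big)\sqrt{\ln\frac{2J|A|}{|G_j|}}+O\big(\sqrt{\ln L}\big).$$
Thus $\ln(|A|/|G_j|)\ge L/\varphi(\gamma)^2-O(\sqrt{L\ln L})$. Sum the resulting bounds on $|G_j|$ over $j$. ◀

### 4.3 The $\ell_2$ theorem

In this subsection, implicit constants depend only on $c$. Assume $\alpha\le\frac1{100}$ and put
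$$\vartheta=\sqrt{\frac\Lambda d}+\frac{\sqrt d}r+\sqrt{\frac{\ln\Lambda}\Lambda}.$$

▶ **Proposition 17.** *If $\vartheta\le\vartheta_0(c)$ and $N\ge4cr$, then $(\mathbb Z_N^d,\ell_2)$ has an $(8/\Lambda,\omega)$-test family at error $\alpha$ with*
$$\ln\frac1\omega\ge\Big(\frac{4c}{(c-1)^2}-O(\vartheta)\Big)\Lambda .$$

**Proof.** Let $u=1+\sqrt{2\ln(2/\alpha)}$. By Gaussian concentration [6], a standard Gaussian $\zeta\in\mathbb R^d$ satisfies $\big|\|\zeta\|-\sqrt d\big|<u$ except with probability $\alpha$. Define
$$\sqrt{t_1}=\frac{r-\sqrt d}{\sqrt d+u},\qquad\sqrt{t_2}=\frac{cr+\sqrt d}{\sqrt d-u},\qquad\gamma=\sqrt{t_2/t_1}=c+O(\vartheta).$$
For $x\in U$ let $Q_x=x+[-\frac12,\frac12)^d$. For $A\subseteq U$ let $\bar A=\bigcup_{y\in A}Q_y$. Let $\bar G$ be the set of Theorem 16 for $\bar A$, with $t=t_1$ and $\eta=\alpha\Lambda$. Define
$$G(A)=\{x\in U:\ |Q_x\cap\bar G|\ge\tfrac12\}.$$

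(T2): We have $|G(A)|\le2|\bar G|$ and $|\bar A|=|A|$. Apply Theorem 16 with $L=\Lambda-\ln\Lambda$.

(T1): Let $A$ be correct for $\{x\}$, and let $x'\in Q_x$. Round $x'+\sqrt{t_i}\,\zeta$ to a lattice point $y$. Before reduction modulo $N$, the length $\|y-x\|$ is within $\sqrt d$ of $\sqrt{t_i}\,\|\zeta\|$. So, except with probability $\alpha$, it is less than $r$ for $i=1$ and lies in $(cr,2cr)$ for $i=2$. Since $N\ge4cr$, this length is then also the toroidal distance.

It follows that $1-P_{t_1}\mathbf 1_{\bar A}(x')$ and $P_{t_2}\mathbf 1_{\bar A}(x')$ each have expectation at most $2\alpha$. Markov's inequality gives $\Pr[x'\notin\bar G]\le4/\Lambda$. Averaging over $x'\in Q_x$ and applying it again gives $\Pr[x\notin G(A)]\le8/\Lambda$. ◀

For the upper bound, we use only the geometric estimates on the big ball.

▶ **Lemma 18** (Big ball [8, Thm. 24 and App. G]). *Let $\Lambda'\ge\ln200$ and $d\ge5c\Lambda'/(c-1)$. Put*
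$$t_0=\sqrt{2\Lambda'/d},\qquad\rho=\frac{(c-1)r}{2t_0(1+1/(4\Lambda'))},\qquad R_0^2=\rho^2+r^2+2\rho rt_0 ,$$
*and let $N>2(R_0+\rho)$. In $\mathbb T$, let $T$ be the shell $\{\rho(1-\frac1d)\le\|z\|\le\rho\}$ and $Y$ the ball $\{\|z\|\le R_0\}$. Let $z$ be uniform on $T$. Then $\Pr[z+v\notin Y]\le e^{-\Lambda'}$ for $\|v\|\le r$, and $\Pr[z+v\in Y]\le e^{-\Lambda'}$ for $\|v\|>cr$. Moreover*
$$\ln\frac{|Y|}{|T|}\le\frac{4c(\Lambda'+1)}{(c-1)^2}+0.46 .$$

▶ **Theorem 19** (Formal version of Theorem 2). *Fix $c>1$. Let $\alpha\le\frac1{100}$, $\delta\le\frac14$, $\vartheta\le\vartheta_0(c)$ and $N\ge4cr\sqrt d$. On $(\mathbb Z_N^d,\ell_2)$, for every $k\ge1$,*
$$\varepsilon^*\ge\Big(\Big(\frac{c+1}{c-1}\Big)^2-O(\vartheta)\Big)\Lambda .$$
*If $d\ge\frac{5c}{c-1}\ln\frac{4k}\alpha$, there is a correct pure-DP mechanism with*
$$\varepsilon\le\Big(\frac{c+1}{c-1}\Big)^2\Lambda+O(\ln k+\ln\Lambda).$$

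**Proof.** Note that $1+\frac{4c}{(c-1)^2}=(\frac{c+1}{c-1})^2$. The lower bound follows from Proposition 17 and Lemma 5. For the upper bound, apply Lemma 6 to the sets of Lemma 18 with $\Lambda'=\ln(4k/\alpha)$. The condition on $N$ holds because $2(R_0+\rho)\le4\rho+2r\le2cr\sqrt d$. ◀

## 5 Optimal space for all representations

We use the space transfer theorem [8, Thm. 27]. Suppose a $(\beta,\omega)$-test family at error $2\alpha$ exists, and $k|B(cr)|\le\alpha|U|$, where $B(cr)$ is a ball of radius $cr$. Then every correct filter with a prefix-free encoding has, on $k$ independent uniform points, expected size at least
$$k\Big[(1-\beta)\log_2\frac1{3\alpha\omega}-1-\frac1{e\ln2}\Big]. \tag{4}$$

▶ **Corollary 20** (Formal version of Theorem 3). *Assume $k|B(cr)|\le\alpha|U|$. The least size in bits of a $(c,r,\alpha)$-correct filter for $k$-sets, with free public randomness, is as follows.*

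1. *In $\ell_\infty$, under the hypotheses of Theorem 13, as $\alpha\to0$ and $d\to\infty$, it is*
$$(1+o(1))\,k\,\frac{\Lambda+dF(\Lambda/d)}{\ln2}.$$
2. *In $\ell_2$, under the hypotheses of Theorem 19, as $\vartheta\to0$ with $\ln k=o(\Lambda)$, it is*
$$(1+o(1))\,k\Big(\frac{c+1}{c-1}\Big)^2\log_2\frac1\alpha .$$

**Proof.** For the upper bounds, use the linear-system version of Lemma 6 in Proposition 12 and Theorem 19.

For the lower bounds, insert our test families at error $2\alpha$ into (4). In part 1, use Theorem 10 with $\beta=\sqrt\alpha$ if $\ln\frac1{2\alpha}<\Delta$, and Theorem 11 otherwise. In both cases $\beta\to0$ and $\ln(1/\omega)\ge dF(\Lambda/d)-o(d)$. The loss $o(d)$ is negligible because $F\ge C>0$. In part 2, use Proposition 17. ◀

## 6 Discussion

**Relation to the grid.** When $s\mid2r$, per-query errors give no first-order saving in $\ell_\infty$, as [8] shows. Theorem 13 shows that this is the only such case. The saving comes from false negatives: the typical-set mechanism discards all but an exponentially small part of the dilated cell, yet it rarely misses any fixed near query.

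By Lemma 7(3), the saving persists as $r\to\infty$. The rate $C$ stays bounded away from the continuum partition constant $\ln\frac{c+1}{c-1}$ unless $\frac2{c-1}$ is an integer. The grid becomes optimal again once $\alpha\le s^{-d}$.

**Open problems.** In $\ell_2$ with $d=\Theta(\Lambda)$, the volume of an optimized ball suggests
$$\Gamma\approx\frac d2\ln\Big(1+\frac{4c\,(1-\alpha^{2/d})}{(c-1)^2}\Big).$$
We do not prove this, and Lemma 15 cannot, because it does not see the dimension. The exact rate in $\ell_\infty$ at a fixed positive $\alpha$ is also open, as are efficient mechanisms that attain $F$.

## A Proof of Lemma 7

*Part 1.* For fixed $p$, the entropy $H(Z+V)$ is concave in the channel from $Z$ to $V$, and $I(Z;V)$ is convex in it. So the inner maximum is concave and nondecreasing in $\kappa$. The infimum over $p$ keeps both properties. In particular $F(\kappa+t)-F(\kappa)\le F(t)-F(0)$.

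If $I(Z;V)\le t$, Pinsker's inequality puts the law of $(Z,V)$ within total variation $\sqrt{t/2}$ of the product of its marginals. On a fixed finite alphabet, this changes $H(Z+V)$ by $O(\sqrt t\ln(2+1/t))$.

*Part 2.* For the upper bound, take $p$ uniform and note that $Z+V$ has at most $s+2r$ values.

For the lower bound, take any $p$, and let $\xi$ be uniform on $[0,1)$ and independent of $Z$. Put
$$X=(1+2r/s)(Z+\xi)-r,\qquad V=\lfloor X\rfloor-Z.$$
Then $X-Z\in[-r,r+1)$, so $V\in\mathcal V$. The entropy of $\lfloor X\rfloor$ is at least the differential entropy of $X$, which is $H(Z)+\ln(1+2r/s)$. Also $I(Z;V)\le\ln s$.

*Part 3.* Let $n=1+\lfloor2r/s\rfloor$. Take $V$ independent of $Z$ and uniform on $\{-r+js:0\le j<n\}$. Then $Z+V$ determines both summands, so $H(Z+V)-H(Z)=\ln n$. With part 2, this settles the case $s\mid2r$.

Suppose $s\nmid2r$. Then this $V$ is always less than $r$. Mix its law with a point mass at $r$, with a small weight $t$. The sum acquires a new largest value, whose probability is proportional to $t$. The old probabilities change by $O(t)$. So the entropy grows by $\Omega_p(t\ln\frac1t)-O_p(t)>0$. The inner maximum at $\kappa=0$ therefore exceeds $\ln n$ for every $p$. It is continuous in $p$, so compactness gives $C>\ln n$.

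For the upper bound, let $Z$ be uniform and $V$ independent of it. Since $s\ge2$, we have $\mathbb Ee^{2\pi i(Z+V)/s}=0$. Under the uniform law $\nu$ on $\{-r,\dots,R\}$, the same Fourier coefficient has modulus
$$\frac{|\sin(2\pi r/s)|}{(s+2r)\sin(\pi/s)}\ge\frac{|\sin(2\pi r/s)|}{\pi(1+2r/s)} .$$
This bounds the $\ell_1$ distance between the two laws from below. Their relative entropy is $\ln(s+2r)-H(Z+V)$, and Pinsker's inequality gives the claim.

*Part 4.* All constants here are absolute. Let $V=\pm r$ with equal probability, independently of $Z$. After $\lceil s/2r\rceil$ shifts by $2r$, the law $p$ is disjoint from itself. So one shift moves it by at least $1/\lceil s/2r\rceil$ in total variation. Pinsker's inequality gives $I(V;V+Z)\ge1/(2\lceil s/2r\rceil^2)$.

For the upper bound, let $\phi(j)=b\max\big(0,\min(j+1,s-j)\big)$. Choose $b$ so that $p=\phi^2$ sums to one; then $b^2=\Theta(s^{-3})$. Put $\theta=r^2/s^2\le\frac14$ and $q=(1-\theta)p+\theta\nu$. For $v\in\mathcal V$ and $j\in\{-r,\dots,R\}$,
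$$\big(p(j-v)-p(j)\big)^2\le b^2r^2\big(2\phi(j)+br\big)^2=O\big(b^2r^2q(j)\big),$$
because $b^2r^2=O(\theta\nu(j))$. Hence $\sum_j(p(j-v)-p(j))^2/q(j)=O(\theta)$. Also
$$\sum_j\frac{(p(j)-q(j))^2}{q(j)}\le\theta^2\Big(\frac1{1-\theta}+\frac1\theta\Big)=O(\theta).$$
So each shift of $p$ by $v\in\mathcal V$ has $\chi^2$-divergence, and therefore relative entropy, $O(\theta)$ from $q$. The largest of these relative entropies bounds the capacity from above. ◀

## B Proof of Theorem 11

Let $\kappa=\min\big((\Lambda-\Delta)/d,\ \ln s\big)$. By Lemma 7(2), $F(\kappa)=F((\Lambda-\Delta)/d)$. Put $\eta=1/d$. Split the coordinates into $J=\lceil d/n\rceil$ consecutive blocks of length at most $n=\lceil d^{1/3}\rceil$. The implicit constants below do not depend on $K$.

**Step 1: an online rule.** For each $(a,b)\in[0,\infty)^2$, fix a triple $(W,B,P)$ as in Lemma 9(2). Given a sequence $z\in\mathcal Z^d$, we assign a triple $(W_i,B_i,P_i)$ to each coordinate, block by block. Define the deficit vectors
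$$\xi_i=\big(F(\kappa)-2\eta-\mathrm{gain}_i(z_i),\ \ \mathrm{cost}_i(z_i)-\kappa-2\eta\big).$$
At the start of a block, let $u\in\mathbb R^2$ be the sum of all earlier $\xi_i$, and let $u_+$ be its coordinatewise positive part. Use the triple for $(a,b)=u_+$ throughout the block.

Let $\xi$ be the sum of the deficits in this block. Lemma 9(2) gives $\langle u_+,\xi\rangle\le0$, whatever the $z_i$ are. Flatness gives $\|\xi\|=O(n\ln d)$. Therefore
$$\|(u+\xi)_+\|^2\le\|u_++\xi\|^2\le\|u_+\|^2+O(n^2\ln^2d).$$
Summing over the blocks, for every $z$,
$$\sum_i\mathrm{gain}_i(z_i)\ge dF(\kappa)-O(d^{2/3}\ln d),\qquad\sum_i\mathrm{cost}_i(z_i)\le d\kappa+O(d^{2/3}\ln d). \tag{5}$$

**Step 2: few plans.** Call the sequence of triples produced by some $z$ a *plan*. A plan is determined by the number of occurrences of each symbol in each block. So the set $\mathcal S$ of plans satisfies
$$\ln|\mathcal S|\le sJ\ln(n+1)=O(d^{2/3}\ln d).$$
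Let $\mathcal B$ be the family of their decoder sequences. Let $\bar P$ be the average over $\mathcal S$ of the product laws $\prod_iP_i$ on $\mathcal V^d$. Neither $\mathcal B$ nor $\bar P$ depends on $x$ or $A$.

**Step 3: the forward walk.** Fix $x$ and $A$, and generate $v$ one coordinate at a time. Set $z_i=D_i(w^{i-1})$ if step $i$ is clean, and $z_i=0$ otherwise. Draw $v_i\sim W_i(\cdot\mid z_i)$, following the rule of Step 1. The sequence $z$ and the plan are then functions of $v$, and $v$ has probability $f(v)=\prod_iW_i(v_i\mid z_i)$.

Given the past, the variables
$$\ln\frac{B_i(v_i\mid z_i+v_i)}{W_i(v_i\mid z_i)}\qquad\text{and}\qquad\ln\frac{W_i(v_i\mid z_i)}{P_i(v_i)}$$
have means $\mathrm{gain}_i(z_i)$ and $\mathrm{cost}_i(z_i)$. Their conditional second moments are $O(\ln^2d)$, by flatness and the boundedness of $t\ln^2t$ on $[0,1]$. Apply Chebyshev's inequality to the two martingales. With $f$-probability at least $\frac34$, both sums are within $O(\sqrt d\ln d)$ of the sums of their conditional means. Call such $v$ *typical*.

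By (5) and Step 2, there is $\Delta_0=O(d^{2/3}\ln d)$ such that every typical $v$ satisfies
$$f(v)\le e^{d\kappa+\Delta_0}\bar P(v),\qquad\prod_iB_i(v_i\mid z_i+v_i)\ge e^{dF(\kappa)-\Delta_0}f(v). \tag{6}$$

**Step 4: change of measure.** Now let $A$ be random and correct for $\{x\}$. Let $\mathcal E$ be the set of $v$ that have an unclean step. Each fixed $v$ lies in $\mathcal E$ with probability at most $d(m+1)\alpha$. By Markov's inequality, $\bar P(\mathcal E)\le d^2(m+1)\alpha$ with probability at least $1-1/d$.

Fix such an $A$. By the first inequality in (6), the typical elements of $\mathcal E$ have total $f$-probability at most
$$e^{\Lambda-\Delta+\Delta_0}\,d^2(m+1)\,\alpha\le\tfrac14,$$
provided $K$ is large. So the typical $v\notin\mathcal E$ have total $f$-probability at least $\frac12$.

For each of these $v$, identity (1) holds at every step. Also $x+v\in A$, because the last step is clean. Sum (2) over these $v$, each with the decoder sequence of its own plan. The second inequality in (6) gives
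$$\mathrm{mass}_A(x)\ge M:=\tfrac12e^{dF(\kappa)-\Delta_0}.$$
This is (T1) with $\beta=1/d$. By Lemma 8,
$$\ln\frac1\omega\ge dF(\kappa)-\Delta_0-\ln(2|\mathcal S|)\ge dF(\kappa)-\Delta$$
for large $K$. ◀

## C Proof of Proposition 14

Let $n=\lfloor c\rfloor+1$. Restrict data and queries to a copy of $\{0,\dots,n\}^d$ with spacing $\min(r,b/n)$. Points that differ by at most $1$ in every coordinate are near. Points that differ by $n$ in some coordinate are far.

Let $\mu_x$ and $\mu_\emptyset$ be the laws of the accept set on inputs $\{x\}$ and $\emptyset$. By privacy, the measure $\min(\mu_x,e^\varepsilon\mu_\emptyset)$ has mass at least $1-\delta$. Put the missing mass on the empty accept set, and call the resulting random set $A'$. It accepts each near point with probability at least $1-\alpha-\delta$, and each far point with probability at most $\alpha$.

The law of $A'$ is at most $2e^\varepsilon$ times a fixed probability measure, namely the average of $\mu_\emptyset$ and the point mass on the empty set. So $I(X;A')\le\varepsilon+\ln2$ for a uniform data point $X$.

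Add an independent uniform vector of $\{0,1\}^d$ to $X$, and call the result $X'$. Let $\chi_i$ indicate whether $A'$ contains the query with coordinate $i$ equal to $0$ and every other coordinate $l$ equal to $\min(X'_l,n)$. The pairs $(X_i,X'_i)$ are independent, and $X'$ is independent of $A'$ given $X$. Hence
$$I(X;A')\ge I(X;A'\mid X')\ge\sum_iI(X_i;A'\mid X')\ge\sum_iI(X_i;\chi_i\mid X'_i).$$

Fix $i$ and put $a_j=\Pr[\chi_i=1\mid X_i=j]$. Then $a_0-a_n\ge\theta$. For each $j\in\{1,\dots,n\}$, the event $X'_i=j$ has probability $1/(n+1)$ and makes $X_i$ uniform on $\{j-1,j\}$. By the Pinsker and Cauchy–Schwarz inequalities,
$$I(X_i;\chi_i\mid X'_i)\ge\frac1{2(n+1)}\sum_{j=1}^n(a_j-a_{j-1})^2\ge\frac{\theta^2}{2n(n+1)} .$$
Sum over $i$ and use $n\le c+1$. ◀
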